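\documentclass[preprint,12pt]{elsarticle}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{A Near-Linear Time and Massively Parallel $4$-Approximation for the Rectangle Escape Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the rectangle escape problem (REP), each of $n$ axis-aligned rectangles must be extended to one side of a bounding box. The goal is to minimize the density, the largest number of extended rectangles with a common point. Let $k$ be the optimal density. The best known approximation ratio is $4$, and it has so far required solving a linear program with quadratically many constraints.

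We give a deterministic $4$-approximation algorithm that runs in near-linear time, for every $k$ and for rectangles that may overlap. In the massively parallel computation (MPC) model it takes polylogarithmically many rounds, with strongly sublinear memory per machine and linear total memory. For fixed $\eps>0$, ratio $4+\eps$ takes $O(n\log^2 n)$ time or $O(\log n)$ rounds. Aghamolaei and Ghodsi stated ratio $8$ for disjoint rectangles, with time and round bounds linear in $k$.

For points of a grid, the square escape problem (SEP), we find a solution of density at most $k+1$ in polynomial time, even when points repeat. This is optimal unless $\mathrm{P}=\mathrm{NP}$. For fixed $\eps$, density $\lceil(1+\eps)k\rceil+1$ takes $O(n\log^2 n)$ time.
\end{abstract}

\begin{keyword}
Rectangle escape \sep Massively parallel computation \sep Approximation algorithm \sep Multiplicative weights
\end{keyword}
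\end{frontmatter}

\section{Introduction}
A massively parallel algorithm has only linear memory in total (see \Cref{lit:mpc}). Linear programs for geometric problems are often much larger than their input, so such an algorithm cannot even write them down. We show that for two escape routing problems the linear program can be approximated and rounded without being stored:
\begin{itemize}
\item The input of the \emph{rectangle escape problem} (REP) consists of axis-aligned rectangles $R_1,\dots,R_n$ in an axis-aligned box $B$. A solution extends every rectangle left, right, up or down to the boundary of $B$. Its \emph{density} is the largest number of extended rectangles containing one point. The minimum density is denoted by $k$.
\item The \emph{square escape problem} (SEP) is the case in which every rectangle is a point, or equivalently a unit cell, of a grid. We allow a point to occur several times.
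\end{itemize}

REP was proposed by Ma et al.~\cite{ma} as a model of bus routing on circuit boards, together with a $4$-approximation by linear programming. Ahmadinejad et al.~\cite{zar} showed that a ratio below $3/2$ is NP-hard, and that randomized rounding achieves $1+\eps$ when $k=\Omega(\eps^{-2}\log n)$. Basu Roy et al.~\cite{roy} proved that deciding $k\le2$ is NP-hard already for SEP, and gave a factor $2$ approximation in the grid setting. Deciding $k=1$ takes polynomial time~\cite{zar,esa}. Recent work treats restricted directions and parameterized complexity~\cite{esa,bentert}.

The closest work to ours is that of Aghamolaei and Ghodsi~\cite{ag}, who sought algorithms that avoid the linear program. For $k\ge2$, they state that a peeling algorithm has ratio $8$ on disjoint rectangles and takes $O(n\log n+nk)$ time, with an $O(k)$-round MPC version written for points. They also give an $O(n^{3/2}k^2)$-time matching algorithm for SEP, with stated ratio $4$ in general and $1+\frac1{k-1}$ for distinct points.

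\subsection{Contributions}
Our main result (\Cref{thm:rep}) lowers the ratio from $8$ to $4$ and removes the disjointness assumption. Its time is near-linear and its number of rounds is polylogarithmic for every $k$. The ratio equals the best one known for polynomial-time algorithms. For fixed $\eps$, we also obtain the $(1+\eps)$-approximation for $k=\Omega(\eps^{-2}\log n)$ deterministically in near-linear time.

For SEP we prove the optimal bound $k+1$ in polynomial time, and $\lceil(1+\eps)k\rceil+1$ in near-linear time (\Cref{thm:sep}). All our algorithms are deterministic. \Cref{table:results} lists the bounds.

For constant $k$, the time and round bounds stated for peeling in~\cite{ag} are smaller than ours by a logarithmic factor. However, we show in \Cref{sec:examples} that peeling can have ratio $\Omega(\log n/\log\log n)$, and can need that many iterations, when $k=2$. We also show that the matching algorithm does not guarantee ratio $1+\frac1{k-1}$. To our knowledge, therefore, no constant ratio for REP was previously established in subquadratic time or in polylogarithmically many rounds.

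\begin{table}[h]
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|l|}
\hline
Problem & Density & Time & MPC rounds & Reference\\
\hline
REP & $4k$ & LP & -- & \cite{ma}\\
Disjoint REP & $8k$ $^\dagger$ & $O(n\log n+nk)$ & $O(k)$ $^\dagger$ & \cite{ag}\\
REP & $4k$ & $O(\bar k^3n\log^2n)$ & $O(\bar k^3\log n)$ & Thm.~\ref{thm:rep}\\
REP & $(4+\eps)k$ & $O(n\log^2n)$ & $O(\log n)$ & Thm.~\ref{thm:rep}\\
REP & $(1+\eps)k+O(\log n)$ & $O(n\log^3n)$ & $O(\log^2 n)$ & Thm.~\ref{thm:rep}\\
\hline
SEP & $4k$ & $O(n^{3/2}k^2)$ & -- & \cite{ag}\\
Disjoint SEP & $(1+\frac1{k-1})k$ $^\dagger$ & $O(n^{3/2}k^2)$ & -- & \cite{ag}\\
SEP & $k+1$ & LP & -- & Thm.~\ref{thm:sep}\\
SEP & $\lceil(1+\eps)k\rceil+1$ & $O(n\log^2n)$ & $O(\log n\log\log n)$ & Thm.~\ref{thm:sep}\\
\hline
\end{tabular}
\caption{Results for fixed $\eps>0$. Here $\bar k=\min\{k,\log n\}$, and ``LP'' means polynomial time using an exact solution of \eqref{eq:LP}. The bounds marked $\dagger$ are as stated in~\cite{ag} for $k\ge 2$; see \Cref{sec:examples}.}
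\label{table:results}
\end{table}

\section{Preliminaries}

\subsection{The Massively Parallel Model}\label{lit:mpc}
Fix a constant $\delta\in(0,1)$. There are $O(n^{1-\delta})$ machines with $O(n^\delta)$ words each. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. Sorting $O(n)$ items takes $O(1)$ rounds deterministically~\cite{goodrich}. So does computing all prefix products of $O(n)$ constant-size items under an associative operation~\cite{gsz}.

Sequential time is counted in word operations. In both models a word has $O(\log(n/\eps))$ bits, where $\eps$ is the accuracy parameter, and input coordinates are only compared. Hidden constants may depend on $\delta$, and we do not optimize them.

\begin{definition}[Step]
A step is a task that can be done in $O(n\log n)$ sequential time and also in $O(1)$ MPC rounds.
\end{definition}

\subsection{The Linear Program for REP}
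The lines through the sides of the rectangles cut $B$ into a grid. If rectangles are closed, the lines themselves also count as rows and columns. After sorting, we may thus assume that $B$ has $O(n)$ rows and columns, at least two of each, and that every rectangle is a product of an interval of columns and an interval of rows. Let $N=O(n^2)$ be the number of cells, and assume $n\geq2$.

The \emph{escape path} $P_{i,\alpha}$ is $R_i$ together with its extension in direction $\alpha$. The $4n$ paths are treated as distinct objects even if some coincide. The relaxation of Ma et al.~\cite{ma} is
\begin{equation}\tag{LP}\label{eq:LP}
\min\ \lambda\quad\text{s.t.}\quad \sum_\alpha r_{i,\alpha}=1\ \ \forall i,\qquad \sum_{P_{i,\alpha}\ni c}r_{i,\alpha}\le\lambda\ \ \forall\text{ cells }c,\qquad r\ge0 .
\end{equation}
A vector $r\ge0$ satisfying the equalities is a \emph{fractional solution}, and $r_{i,\alpha}$ is the \emph{mass} of $P_{i,\alpha}$. The density of $r$ is the largest total mass at a cell. The optimum $k^*$ of \eqref{eq:LP} satisfies $1\le k^*\le k\le n$.

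\begin{lemma}[\cite{ma}]\label{lem:ma}
If $r$ has density $\lambda$, then choosing a path of largest mass for each rectangle gives density at most $4\lambda$.
\end{lemma}
This holds because every chosen path has mass at least $1/4$.

\subsection{Parallel Algorithms for Positive Linear Programs}
Exponential weights give parallel approximation algorithms for packing and covering programs~\cite{ln,young,mrwz}. The general solvers that apply to \eqref{eq:LP} use $O(\log^3n)$ iterations for fixed $\eps$~\cite{young,mrwz}. They work on the explicit matrix, which here can have $\Theta(n^3)$ nonzero entries.

We use the same potential function. Limiting the load that all agents may add at once is also a known device, used for example for distributed flows~\cite{akr}. Implicit weights were used for other geometric programs in~\cite{chq}. Our main new ingredient is a geometric rule for deciding which agents may move, which brings the number of iterations down to $O(\log n)$.

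\subsection{More Definitions}
\begin{definition}[Shadow]
The shadow of a vertical path is its interval of columns. The shadow of a horizontal path is its interval of rows.
\end{definition}
A path in direction $\alpha$ contains a cell on side $\alpha$ of $B$ exactly when its shadow contains the position of that cell.

\begin{definition}[Light path]
Given cell weights $w$, let $W(P)=\sum_{c\in P}w(c)$. A path is $z$-light in a set of paths if its weight is at most $e^z$ times the least weight in the set.
\end{definition}

\section{A Parallel $4$-Approximation Algorithm for REP}

\subsection{Overview}
In each iteration, every rectangle asks to vote for a light path, where the weight of a cell is exponential in the number of votes through it. We cannot grant all requests, since a cell might then receive $n$ votes at once. We grant a subset of small depth.

Paths in one direction behave like intervals. This lets us blame every rejection of a rectangle on one of eight \emph{fixed} boundary cells, which received many votes in that iteration. The potential function bounds the total number of votes at every cell. So each rectangle is rarely rejected, and its votes form a good fractional solution.

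We first give the two subroutines, then the voting algorithm, and then the rounding.

\subsection{Selecting Intervals}
\begin{lemma}\label{lem:select}
In each of the two models there is a constant $\rho$ and a choice of two witnesses, possibly equal, inside every interval of $\{1,\dots,O(n)\}$ with the following property. Given a multiset $S$ of at most $n$ intervals and an integer $q\ge1$, one step accepts a part of $S$ such that
\begin{enumerate}
\item[(i)] every position lies in at most $\rho q$ accepted intervals, and
\item[(ii)] every rejected interval has a witness that lies in at least $q$ accepted intervals.
\end{enumerate}
The witnesses depend on neither $S$ nor $q$.
\end{lemma}
\begin{proof}
Sequentially, the witnesses are the endpoints. Scan $S$ by nonincreasing length, and accept an interval if each of its endpoints lies in fewer than $q$ accepted intervals. This gives (ii), and a segment tree implements it in $O(n\log n)$ time. Let $I$ be the last accepted interval containing a position $x$. Every earlier one containing $x$ meets $I$ and is at least as long, so it contains an endpoint of $I$. Hence $x$ lies in at most $2(q-1)+1$ accepted intervals, and we may take $\rho=2$.

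In MPC, take a balanced tree of arity $b=\lceil n^{\delta/2}\rceil$ on the positions. It has $L=O(1)$ levels. The \emph{markers} of an internal node are the first positions of its children, and the marker of a leaf is its position. Assign each interval to the lowest node whose range contains it. The interval contains a nonempty run of consecutive markers of that node, called its \emph{core}. Its witnesses are the two ends of its core.

At every node, apply the sequential rule to the cores, viewed as intervals of markers. A node has at most $b^2$ distinct cores, so their multiplicities fit on one machine, which decides how many copies of each to accept. Counting the copies and reporting the decisions take $O(1)$ rounds by sorting and prefix sums.

Property (ii) holds as before. An interval assigned to a node $u$ and containing $x$ also contains the nearest marker of $u$ on one of the two sides of $x$. So at most $4q$ accepted intervals of $u$ contain $x$. Only $L$ nodes have $x$ in their range, which gives (i) with $\rho=4L$.
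\end{proof}

\subsection{Computing the Weights of All Paths}
The next lemma adapts distribution sweeping~\cite{gtvv} to sums of products.

\begin{lemma}\label{lem:weights}
Given a number $a_P\ge1$ for every escape path, let $w(c)=\prod_{P\ni c}a_P$. One step computes all $4n$ weights $W(P)$. Given integers $v_P\geq0$, one step also computes $\max_c\sum_{P\ni c}v_P$.
\end{lemma}
\begin{proof}
We compute $W(P)$ for the downward paths. The other directions follow by rotating the instance.

\emph{Decomposition.}
Take a balanced tree of arity $b$ on the columns, with $b=2$ sequentially and $b=\lceil n^{\delta/2}\rceil$ in MPC. Let $X_u$ be the set of columns of node $u$. Every path is \emph{active} at the root. A path $I\times J$ is active at another node $u$ if $I$ meets $X_u$ but does not contain it. A path is \emph{attached} to a child $u'$ of $u$ if it is active at $u$ and $X_{u'}\subseteq I$. Each path is active at no more than two nodes per level, and the nodes to which it is attached partition $I$.

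For a row $y$, let $h_u(y)$ be the product of $a_P$ over the paths attached to $u$ that meet row $y$. Put $f_u=1$ at the leaves and $g_u=1$ at the root. With $u'$ ranging over the children of $u$, define
\[
f_u(y)=\sum_{u'}h_{u'}(y)f_{u'}(y),\qquad g_{u'}(y)=g_u(y)h_{u'}(y).
\]
The weight $w(x,y)$ is the product of the values $h_u(y)$ on the tree path to column $x$. Therefore
\begin{equation}\label{eq:slab}
\sum_{x\in X_{u'}}w(x,y)=g_u(y)\,h_{u'}(y)\,f_{u'}(y).
\end{equation}

The horizontal sides of the paths active at $u$ cut the rows into \emph{bands} of $u$. These refine the bands of each child $u'$. The functions $f_u$, $h_{u'}$ and $f_{u'}$ are constant on every band of $u$. For a band $\pi$, let $G_u(\pi)=\sum_{y\in\pi}g_u(y)$. At the root this is the number of rows of $\pi$.

\emph{Sweeps.}
An upward pass over the tree computes $f_u$ on all bands. A downward pass then computes all $G_u(\pi)$ and the weights. In each pass, node $u$ sweeps its bands from bottom to top. It keeps a vector $(H,F,A,C)$ for every child $u'$, initially $(1,0,0,0)$, and handles these events:
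\begin{enumerate}
\item An active path $P$ begins or ends. Multiply $H$ and $F$ by $a_P$ or $1/a_P$, respectively, for the children to which $P$ is attached.
\item A band of $u'$ begins, on which $f_{u'}=\varphi$. Set $F\gets\varphi H$ for $u'$.
\item A band $\pi$ of $u$ is crossed. In the upward pass, output $f_u(\pi)=\sum_{u'}F$. In the downward pass, set $A\gets A+G_u(\pi)H$ and $C\gets C+G_u(\pi)F$ for all children.
\item In the downward pass, a band $\sigma$ of $u'$ ends. Output $G_{u'}(\sigma)=A$ and set $A\gets0$ for $u'$.
\item In the downward pass, an active downward path $P$ ends. Output the sum of $C$ over the children to which $P$ is attached.
\end{enumerate}
Whenever a band is crossed, $H=h_{u'}$ and $F=h_{u'}f_{u'}$. So the outputs of events 3 and 4 are correct. By \eqref{eq:slab}, $C$ is the total weight of the cells of $X_{u'}$ in the rows swept so far. A downward path starts at the bottom row, so its outputs in event 5 add up to $W(P)$.

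\emph{Cost.}
A node with $m_u$ active paths and $b_u$ children has $O(m_u+b_u)$ events, so each level has $O(n)$ events. For $b=2$, the sorted list of active paths of a child is extracted from that of its parent, and the total time is $O(n\log n)$.

In MPC there are $O(1)$ levels. Each event acts on the vector of each child by a nonnegative $4\times4$ matrix. Cut the events of $u$ into blocks of $b_u$. For every block and child, multiply the matrices of the block locally. This produces $O(n)$ words per level. Prefix products along the blocks, taken separately for every child, give the vectors at the start of each block. Each block is then replayed on one machine in $O(b)$ memory. A level thus takes $O(1)$ rounds.

For the last claim, run the upward pass with $(\max,+)$ in place of $(+,\times)$ and $\pm v_P$ in place of $a_P^{\pm1}$. Then take the maximum over the bands of the root.
\end{proof}

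The weight computation only adds and multiplies nonnegative numbers. In floating-point arithmetic, each term of a result is affected by $O(n\log n)$ roundings, namely $O(n)$ per level. The numbers $a_P$ used below are powers of $O(1)$ precomputed numbers, and all binary exponents are polynomial in $n/\eps$. Hence $O(\log(n/\eps))$ bits give relative error $(\eps/n)^{c}$ for any desired constant $c$. This suffices, because we only need $z$-light paths with $z=\Omega(\eps)$. The $(\max,+)$ computation is exact.

\subsection{Solving the Linear Program by Voting}
\Cref{alg:vote} takes a guess $g$ for $k^*$. The parameter $z$ bounds the change of a weight in one iteration, and $\theta$ bounds the fraction of rejections.

\begin{algorithm}[h]
\caption{Voting for Escape Paths}
\label{alg:vote}
\begin{algorithmic}[1]
\Require rectangles $R_1,\dots,R_n$, and numbers $g\ge1$, $z>0$, $\theta\in(0,1]$
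\Ensure a fractional solution, or failure
\State $q\gets\lceil32e^{2z}g/\theta\rceil$ and $\eta\gets z/(4\rho q)$
\State $V\gets$ the least power of two with $V\ge 1/\theta+128\rho\ln N/(z\theta^2)$
\State $T\gets\lceil(1+\theta)V\rceil$, and $v_P\gets0$ for every path $P$
\For{$T$ iterations}
\State Compute all weights $W(P)$ for $a_P=e^{\eta v_P}$ (\Cref{lem:weights}).
\For{each rectangle with fewer than $V$ votes \textbf{in parallel}}
\State Request a path that is $z$-light among its four paths.
\EndFor
\For{each direction $\alpha$}
\State Apply \Cref{lem:select} to the shadows of the requests in direction $\alpha$.
\State $v_P\gets v_P+1$ for every accepted path $P$.
\EndFor
\EndFor
\State \Return $v/V$ if every rectangle has $V$ votes, and failure otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vote}
If $k^*\le g$, then \Cref{alg:vote} returns a fractional solution of density at most $e^{2z}(1+2\theta)(k^*+2\theta g)$.
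\end{lemma}
\begin{proof}
Let $\ell(c)=\sum_{P\ni c}v_P$, so that $w(c)=e^{\eta\ell(c)}$, and let $\Phi=\sum_cw(c)$. Initially $\Phi=N$. An optimal fractional solution $r^*$ shows that
\[
\sum_i\min_\alpha W(P_{i,\alpha})\le\sum_{i,\alpha}r^*_{i,\alpha}W(P_{i,\alpha})=\sum_cw(c)\sum_{P_{i,\alpha}\ni c}r^*_{i,\alpha}\le k^*\Phi .
\]
Let $d(c)$ be the increase of $\ell(c)$ in one iteration. By \Cref{lem:select}(i), $d(c)\le4\rho q$, so $\eta d(c)\le z$. Since $e^s-1\le e^zs$ for $0\le s\le z$, the increase of $\Phi$ is at most
\[
e^z\eta\sum_cw(c)d(c)=e^z\eta\sum_{P\text{ accepted}}W(P)\le e^{2z}\eta k^*\Phi .
\]
Let $M$ be the final value of $\max_c\ell(c)$. Then $e^{\eta M}\le N\exp(e^{2z}\eta k^*T)$. By the choice of $\eta$ and $V$,
\begin{equation}\label{eq:M}
M\le e^{2z}k^*T+\frac{4\rho q\ln N}{z}\le e^{2z}k^*T+\frac{q\theta^2T}{32}.
\end{equation}

Now fix a rectangle. For each direction $\alpha$, the two witnesses of its shadow name two cells on side $\alpha$ of $B$. By \Cref{lem:select}(ii), whenever the rectangle is rejected, $\ell$ grows by at least $q$ at one of these eight cells. By \eqref{eq:M} and $k^*\le g$, the number of its rejections is therefore at most
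\[
\frac{8M}{q}\le\frac{\theta T}{4}+\frac{\theta^2T}{4}\le\frac{\theta T}{2}.
\]
If it ended with fewer than $V$ votes, it would have made a request in every iteration. It would then have at least $(1-\theta/2)(1+\theta)V\ge V$ votes, a contradiction. So the algorithm does not fail.

The returned solution has density $M/V$. Since $q\le33e^{2z}g/\theta$, inequality \eqref{eq:M} gives $M\le e^{2z}(k^*+2\theta g)T$. Finally, $V\ge1/\theta$ gives $T\le(1+2\theta)V$.
\end{proof}

\begin{theorem}\label{thm:lp}
For $\eps\in(0,1]$, a fractional solution of density $\lambda\le(1+\eps)k^*$, and the value $\lambda$, can be computed in $O(\eps^{-3}\log n)$ steps. All masses are multiples of $1/V$ for a power of two $V=O(\eps^{-3}\log n)$.
\end{theorem}
\begin{proof}
A run of \Cref{alg:vote} takes $O(T)$ steps, and \Cref{lem:weights} gives the exact density of its output.

We first estimate $k^*$, using cheap runs while the uncertainty is large. Maintain bounds $g_-\le k^*\le g_+$, initially $1$ and $n$, and put $\Lambda=g_+/g_-$. While $\Lambda>9^8$, run the algorithm with
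\[
g=g_-\Lambda^{1/2},\qquad e^{2z}=\Lambda^{1/8},\qquad\theta=1.
\]
If it returns a solution of density at most $9e^{2z}g$, set $g_+\gets9e^{2z}g$, which is at most $g_-\Lambda^{3/4}$. Otherwise $k^*>g$ by \Cref{lem:vote}, and we set $g_-\gets g$.

This run takes $O(\log n/\log\Lambda)$ steps, and it multiplies $\log\Lambda$ by at most $3/4$. The costs are thus bounded by a geometric series with sum $O(\log n)$.

Now $k^*\le g_+\le9^8k^*$. Run the algorithm once more with $g=g_+$, $z=\eps/10$ and $\theta=\eps/(10\cdot9^8)$. Here $T=O(\eps^{-3}\log n)$, and the density is at most
\[
e^{\eps/5}(1+\eps/5)^2k^*\le e^{3\eps/5}k^*\le(1+\eps)k^*.\qedhere
\]
\end{proof}

\subsection{Deterministic Rounding for Large Densities}
\Cref{lem:ma} with $\eps<1/(4k)$ already gives ratio $4$, but this is slow when $k$ is large. For that case we use a pessimistic estimator, as introduced by Raghavan~\cite{raghavan}, and fix a whole batch of rectangles at a time.

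\begin{lemma}\label{lem:batch}
Let $\eps\in(0,1/20]$. A fractional solution of density $\lambda$ given by \Cref{thm:lp} can be rounded in $O(\eps^{-6}\log^2n)$ steps to a solution of density at most
\[
\bigl(1+(10+2\rho)\eps\bigr)\lambda+2\rho\,\eps^{-1}\ln N .
\]
\end{lemma}
\begin{proof}
Put $q=\lceil\eps^2\lambda/\ln N\rceil$, $\eta=\eps/(2\rho q)$ and $\kappa=1+10\eps\le3/2$. Keep only the paths of mass at least $\eps$. Each rectangle keeps total mass at least $1-3\eps$, and each cell lies in at most $\lambda/\eps$ kept paths.

\emph{Batches.}
Consider the column intervals of the rectangles that have a kept vertical path. Such a path contains the top cell or the bottom cell of each of its columns. So every column lies in at most $2\lambda/\eps$ of these intervals.

Apply \Cref{lem:select} repeatedly, each time removing the accepted intervals as a new class. Each rejection of an interval removes at least $q$ intervals through one of its two witnesses. Hence there are at most $1+4\lambda/(\eps q)=O(\eps^{-3}\log n)$ classes. The rectangles with no kept vertical path form one more class.

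Partition the rectangles in the same way by their horizontal paths. A \emph{batch} is the intersection of a vertical class and a horizontal class. There are $O(\eps^{-6}\log^2n)$ batches. In each batch, at most $2\rho q$ rectangles have a kept path through any given cell.

\emph{Rounding.}
Process the batches one by one. Let $\ell(c)$ be the number of chosen paths through $c$, plus $\kappa$ times the kept mass at $c$ of the unprocessed rectangles. Put $w(c)=e^{\eta\ell(c)}$ and $\Phi=\sum_cw(c)$. Each rectangle of the current batch chooses a path that is $\eps$-light among its kept paths. This takes one step by \Cref{lem:weights}.

Let $s(c)$ be the number of newly chosen paths through $c$, and let $t(c)$ be the kept mass of the batch at $c$. By the choice of the paths,
\[
\sum_cw(c)s(c)\le\frac{e^\eps}{1-3\eps}\sum_cw(c)t(c).
\]
The value $\ell(c)$ changes by $s(c)-\kappa t(c)$. Both $\eta s(c)$ and $\eta t(c)$ are at most $\eps$, so
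\[
e^{\eta(s-\kappa t)}-1\le(e^{\eta s}-1)-(1-e^{-\kappa\eta t})\le e^\eps\eta s-\kappa e^{-3\eps/2}\eta t .
\]
Thus $\Phi$ does not increase, provided that $e^{7\eps/2}/(1-3\eps)\le1+10\eps$. This holds at $\eps=0$ and at $\eps=1/20$, and between them by convexity.

Initially $\Phi\le Ne^{\eta\kappa\lambda}$. The final density is therefore at most $\kappa\lambda+2\rho q\ln N/\eps$, and $q\le1+\eps^2\lambda/\ln N$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:rep}
Let an instance of REP have $n$ rectangles, not necessarily disjoint, and optimal density $k$. For every $\eps\in(0,1]$, one can deterministically compute a solution of density at most
\begin{enumerate}
\item[(a)] $(4+\eps)k$, in $O(\eps^{-3}\log n)$ steps;
\item[(b)] $(1+\eps)k+O(\eps^{-1}\log n)$, in $O(\eps^{-6}\log^2n)$ steps;
\item[(c)] $4k$, in $O(\min\{k,\log n\}^3\log n)$ steps.
\end{enumerate}
Each step takes $O(n\log n)$ sequential time, or $O(1)$ MPC rounds with $O(n^\delta)$ words per machine and $O(n)$ words in total. The value $k$ need not be known.
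\end{theorem}
\begin{proof}
After scaling $\eps$ by a constant, (a) follows from \Cref{thm:lp} and \Cref{lem:ma}, and (b) follows from \Cref{thm:lp} and \Cref{lem:batch}. Both bounds hold with $k^*$ in place of $k$.

For (c), let $C\ge1$ be a constant such that (b) with $\eps=1$ gives density at most $2k^*+C\ln n$. Compute $\lambda\in[k^*,2k^*]$ by \Cref{thm:lp}.

If $\lambda\ge C\ln n$, use (b) with $\eps=1$. The density is at most $2k^*+\lambda\le4k$. Here $k=\Omega(\log n)$, so $O(\log^2n)$ steps are within the claimed bound.

Otherwise, use (a) with $\eps=1/(2\lambda)$. The density is an integer that is at most $4k^*+1/2$, so it is at most $4k$. This takes $O(\lambda^3\log n)$ steps, and $\lambda\le\min\{2k,C\ln n\}$.
\end{proof}

\section{An Additive Approximation Algorithm for SEP}
For points, a fractional solution can be rounded with almost no loss. We first arrange that mass enters each cell from at most two sides. We then round so that every prefix sum along a row or column changes by less than one. Rounding an assignment while preserving prefix sums is a standard use of flow integrality; see, for example, Shmoys and Tardos~\cite{st}.

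Let $\mu(c)$ be the number of input points at a cell $c$. Let $m_\alpha(c)$ be the mass of the paths in direction $\alpha$ that contain $c$ and start at another cell. The total mass at $c$ is
\begin{equation}\label{eq:mass}
\mu(c)+\sum_\alpha m_\alpha(c).
\end{equation}
Order the points of each row from left to right and those of each column from bottom to top, breaking ties arbitrarily.

\begin{lemma}\label{lem:uncross}
One step turns a fractional solution of SEP into one in which no $m_\alpha(c)$ is larger and, at every cell, at most two of the four values $m_\alpha(c)$ are positive. If all masses were multiples of $1/V$, they remain so.
\end{lemma}
\begin{proof}
Fix a row. Let $s_1,s_2,\dots$ be the horizontal masses of its points in order, that is, their left plus right masses. Let $L$ be the total left mass in the row. Give the $j$-th point the left mass
\[
\min\bigl\{s_j,\ (L-s_1-\dots-s_{j-1})^+\bigr\},
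\]
where $t^+=\max\{t,0\}$, and give the rest of $s_j$ to its right path.

Let $c$ be a cell of the row. Let $A$ be the horizontal mass of the points strictly left of $c$, and let $A'\ge A$ also include the points at $c$. The new values are
\[
m_{\rm left}(c)=(L-A')^+,\qquad m_{\rm right}(c)=(A-L)^+ .
\]
At most one of them is positive. The old values were at least as large: the points at or left of $c$ had left mass at most $A'$, and the points strictly left of $c$ had left mass at most $L$.

Treat all rows and all columns in this way. Only sorting and prefix sums are needed.
\end{proof}

\begin{lemma}\label{lem:flow}
A fractional solution of SEP with density $\lambda$ can be rounded in polynomial time to a solution of density at most $\lceil\lambda\rceil+1$. If all masses are multiples of $2^{-j}$, $j\ge1$, this takes $O(n\log n+jn)$ time or $O(j\log n)$ MPC rounds.
\end{lemma}
\begin{proof}
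Apply \Cref{lem:uncross}, and call the result $r$. Build a network with a hub, a node $i$ for every point, and a node $(i,\alpha)$ for every path. It has the following arcs and flows:
\begin{itemize}
\item The hub sends one unit to each node $i$.
\item Node $i$ sends $r_{i,\alpha}$ to $(i,\alpha)$.
\item Node $(i,\alpha)$ sends all its inflow to $(i',\alpha)$, where $i'$ is the next point of its row or column in direction $\alpha$. If there is no next point, it sends its inflow to the hub.
\end{itemize}
This is a circulation on $O(n)$ arcs. The value $m_\alpha(c)$ is the flow leaving $(i,\alpha)$, where $i$ is the last point strictly before $c$ in direction $\alpha$. It is zero if there is no such point.

By flow integrality, we can find in polynomial time an integral circulation in which the flow on each arc is the floor or the ceiling of its old value. It chooses one direction for every point. At a cell $c$, let $a$ and $a'$ be the two values $m_\alpha(c)$ that may be positive. The other two stay zero. By \eqref{eq:mass}, the number of chosen paths through $c$ is at most
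\[
\mu(c)+\lceil a\rceil+\lceil a'\rceil<\mu(c)+a+a'+2\le\lambda+2 .
\]
This number is an integer, so it is at most $\lceil\lambda\rceil+1$.

For the fast bounds we round one bit at a time, following Cohen~\cite{cohen}. Suppose that all flows are multiples of $2^{-t}$ with $t\ge1$. By conservation, each node meets an even number of arcs that carry an odd multiple. Pair these arcs at every node, which splits them into closed trails. Orient each trail, add $2^{-t}$ on its forward arcs, and subtract $2^{-t}$ on its backward arcs.

The result is a circulation whose flows are multiples of $2^{-t+1}$. An odd multiple of $2^{-t}$ is not an integer, so every flow stays between its original floor and ceiling. Each of the $j$ phases takes $O(n)$ time. In MPC, pointer jumping orients every trail along its lowest-numbered arc in $O(\log n)$ rounds.
\end{proof}

\begin{theorem}\label{thm:sep}
Let an instance of SEP have $n$ points, not necessarily distinct, and optimal density $k$.
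\begin{enumerate}
\item[(a)] A solution of density at most $\min\{k+1,\,3k/2\}$ can be found in polynomial time.
\item[(b)] For $\eps\in(0,1]$, a solution of density at most $\lceil(1+\eps)k\rceil+1$ can be found in $O(\eps^{-3}n\log^2n)$ time, or in $O((\eps^{-3}+\log\log n)\log n)$ MPC rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), first run a polynomial-time algorithm that finds a solution of density $1$ if there is one~\cite{zar}. If there is none, solve \eqref{eq:LP} exactly and apply \Cref{lem:flow}. The density is at most $\lceil k^*\rceil+1\le k+1$, and $k+1\le3k/2$ because $k\ge2$.

For (b), apply \Cref{lem:flow} to the solution of \Cref{thm:lp}. Here $j=\log_2V=O(\log\log n+\log(1/\eps))$.
\end{proof}

Deciding $k\le2$ is NP-hard for SEP~\cite{roy}. So neither the additive term $1$ nor the ratio $3/2$ in (a) can be lowered unless $\mathrm P=\mathrm{NP}$.

Part (b) with $\eps=1/2$ is a $2$-approximation for $k\ge2$ that runs in $O(n\log^2n)$ time. With $\eps=1/\lambda$, for an estimate $\lambda\in[k^*,2k^*]$, the fractional density is at most $k^*+1$. This gives density $k+2$ in $O(k^3n\log^2n)$ time.

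\section{Analysis of Peeling and Boundary Matching}\label{sec:examples}
This section justifies the comparison with~\cite{ag} in the introduction. The results above do not depend on it.

On points, an iteration of \emph{peeling}~\cite[Algorithm~3]{ag} takes every remaining point that is first or last among the remaining points of its row or column. It sends each such point in a direction that no remaining point blocks, and removes it. The ratio $8$ and the $O(k)$ round bound both rely on there being $O(k)$ iterations~\cite[Lemma~3]{ag}.

\begin{proposition}
For every $h\ge2$ there is a set of $n\le2(2h)^{h+1}$ distinct grid points with $k=2$ on which peeling takes at least $h$ iterations and produces density at least $h$. Here $h=\Omega(\log n/\log\log n)$.
\end{proposition}
\begin{proof}
Take a complete $2h$-ary tree whose root has height $h+1$. Vertices of even depth are rows, vertices of odd depth are columns, and each edge is the point where its two lines cross. Order the lines from the root down. For a non-root internal vertex $u$, insert $h$ children of $u$ just before the parent of $u$, and the other $h$ just after it. On the line $u$, the parent edge then has $h$ child edges on each side.

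If every edge escapes along the line of its child vertex, each line carries at most one path. So $k\le2$. The second point of the root row is blocked in all four directions, so $k=2$.

We claim that at the start of iteration $t\le h$, every non-root vertex $u$ of height at least $t$ has at least $h-t+1$ child edges on each side of the position of its parent edge. This holds for $t=1$. Suppose it holds for $t$, and let $u$ have height at least $t+1$. By the claim for the children of $u$, no child edge of $u$ can leave along the line of the child in iteration $t$. Along the line $u$, at most one leaves from each side. This proves the claim.

The children of the root have height $h$. So no point of the root row leaves vertically in the first $h$ iterations. In each of these iterations, one of its $2h$ points is sent left. These $h$ paths share the leftmost cell of the row.
\end{proof}

The matching algorithm~\cite[Algorithm~4]{ag} returns an arbitrary solution that minimizes the largest number of paths ending at one boundary point.

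\begin{proposition}
There are sets of distinct grid points with arbitrarily large $k$ on which such a solution can have density at least $2k$.
\end{proposition}
\begin{proof}
Take a full $m\times m$ grid in the interior of $B$, with $m$ divisible by $4$. There are $4m$ boundary points, so one of them receives at least $m/4$ paths in any solution. In particular $k\ge m/4$.

Color the grid like a checkerboard. Send black points horizontally and white points vertically. If every point goes to the nearer side, each cell lies in at most $m/4$ horizontal and $m/4$ vertical paths, so $k\le m/2$. If every point goes to the farther side, each boundary point receives exactly $m/4$ paths, which is optimal. But a central cell then lies in $m/2$ horizontal and $m/2$ vertical paths.
\end{proof}

\section{Conclusions}
We approximated the linear program of REP within $1+\eps$ in $O(\eps^{-3}\log n)$ iterations without storing it. This gave a deterministic $4$-approximation in near-linear time and polylogarithmically many MPC rounds, for all densities and for overlapping rectangles. For SEP, rounding the same program loses only an additive $1$.

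We do not improve the ratio $4$ for general REP, and our bound $k+1$ for SEP needs an exact solution of the linear program. We leave open whether density $k+1$ can be reached in subquadratic time, and whether REP has a constant approximation in $o(\log n)$ MPC rounds.

\end{document}
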